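# Encoding Linear Constraints over Binary Integers into SAT: The Price of the Last Implied Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear inequalities over large domains are usually given to a SAT solver with their integers written in binary. For $n$ integers of $\ell$ bits and coefficients of $L$ bits, earlier encodings on which unit propagation detects every conflict among the bits pay at least the $n\ell L$ cost of schoolbook multiplication.

We give such an encoding with $O(K\log^4K)$ clauses of width at most three, where $K=n(\ell+L)$. This size is optimal up to polylogarithmic factors when $L\le n\ell$. If the integers range over all $\ell$-bit values, the encoding also derives every implied bit except at most one per integer.

The missing bit is expensive. Some constraints require $\Omega(n\ell\min(n,L)/\log n)$ literal occurrences in any encoding that derives all implied bits of one variable, even though its coefficient is a power of two. For such variables and $L\le n$, sorting networks meet this bound within a factor $O(\log^3n)$. It follows that some pseudo-Boolean constraints on $N$ variables have consistent encodings with $O(N\log^4N)$ literal occurrences, while their domain consistent encodings need $\Omega(N^{3/2}/\log N)$.

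## 1. Introduction

This paper concerns the size of SAT encodings of a *linear integer (LI) constraint*
$$C:\quad a_1x_1+\cdots+a_nx_n\le a_0$$
under the *logarithmic encoding*, in which each $x_i$ is represented by its $\ell$ binary digits. The coefficients $a_1,\dots,a_n$ have at most $L$ bits.

Abío, Mayer-Eichberger and Stuckey (2020) consider this representation for domains that are too large for the order encoding. The smallest method they describe, Adder, has $O(n\ell L)$ clauses and propagates poorly. Their method BDD-Dec propagates better, and they state its size as $O(n^2\ell L)$. Sorting networks (Eén & Sörensson, 2006) can also be applied to the bits. All three methods pair every digit of $a_i$ with every digit of $x_i$. We ask whether the resulting factor $\ell L$ is necessary.

Abío et al. observe that a bound such as $x_i\ge1$ need not fix any bit, so the logarithmic encoding cannot be consistent with respect to arbitrary integer domains. We therefore measure propagation on partial assignments to the bits, which are what the solver sees. The answer then depends on one bit per integer.

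Our contributions are:

- An encoding, FM, of size $O(K\log^4K)$, where $K=n(\ell+L)$. For full $\ell$-bit domains it detects every conflict and misses at most one implied bit of each integer (Theorem 6). Conflict detection extends to arbitrary signs and interval domains (Corollary 7).
- A lower bound of $\Omega(n\ell\min(n,L)/\log n)$ on the worst-case size of encodings that miss no implied bit of one given variable (Theorem 10). Arbitrary auxiliary variables are allowed.
- A polynomial gap between consistent and domain consistent encodings of a single pseudo-Boolean (PB) constraint (Corollary 11).

Size means the number of literal occurrences, so the lower bounds apply to the number of clauses when clause width is bounded. For unbounded width these two measures can differ greatly (Krapivin, Przybocki, & Subercaseaux, 2026b). Our hard constraints are obtained by counting. The results are asymptotic, and we make no claim about solver performance.

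Earlier lower bounds for PB inequalities apply to particular constructions, such as BDDs (Abío et al., 2012) and DNNFs (de Colnet, 2020), or are linear in the number of variables (Krapivin, Przybocki, & Subercaseaux, 2026a). Counting alone cannot exceed the description length of the constraint, whereas Theorem 10 exceeds it by a polynomial factor. Bessiere et al. (2009) showed that conflict detection can be turned into full propagation with polynomial overhead. Kučera and Savický (2020) separated the corresponding notions for formulas without auxiliary variables. Corollary 11 shows that some polynomial overhead is unavoidable for one PB constraint, even with auxiliary variables.

Section 2 fixes the definitions and Section 3 reviews sorting networks. Section 4 presents FM, Section 5 proves the lower bounds, and Section 6 concludes. Three technical proofs are in the Appendix. Table 1 compares the upper bounds.

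| Construction | Reference | Size | Guarantee on the bits |
|---|---|---|---|
| Adder | Abío et al. (2020) | $O(n\ell L)$ | none |
| Fast multiplier circuits | folklore | $O(K\log^2K)$ | none |
| BDD-Dec | Abío et al. (2020) | $O(n^2\ell L)$, as stated there | bit-consistent |
| SN-Tare on the bits | Abío et al. (2020); Section 3 | $O(n\ell L\log^2(nL))$ | bit-consistent; exact on variables with power-of-two coefficients |
| Binary merge on the bits | Manthey et al. (2014) | $O((n\ell)^2(\ell+L)\log^2(n\ell))$ | domain consistent |
| FM | Section 4 | $O(K\log^4K)$ | nearly exact |

*Table 1: Encodings of LI constraints over binary integers. The guarantees are defined in Section 2.2.*

## 2. Propagation and Encodings

### 2.1 Unit Propagation

Logarithms are to base 2. A *partial assignment* is a set of literals with no complementary pair. It is a *fixpoint* of a CNF formula $F$ if every clause either is satisfied or has at least two unassigned literals. Unit propagation from a partial assignment $A$ ends in a conflict or in the least fixpoint containing $A$.

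Let $\mathrm{cl}_F(A)$ be the least set of literals that contains $A$ and is closed under this rule: a literal of a clause is added once the negations of all its other literals are present. This set grows with $A$. If $F\wedge A$ is satisfiable, it is the result of unit propagation, and its literals hold in every model of $F\wedge A$.

Circuits have fan-in two and are translated into clauses as in Tseytin (1968). A fixpoint that assigns all the circuit inputs feeding a gate also assigns that gate its correct value. Two $b$-bit integers can be multiplied by a circuit with $O(b\log b\log\log b)$ gates (Schönhage & Strassen, 1971).

### 2.2 Consistency on the Bits

Except in Section 4.3, we assume
$$n\ge2,\qquad 1\le a_i<2^L,\qquad x_i\in[0,2^\ell-1],\qquad 0\le a_0<n2^{\ell+L}.$$
A negative coefficient can be made positive by negating the bits of its variable. Values of $a_0$ outside the stated range make $C$ trivial.

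Write $x_i=\sum_{k<\ell}2^ky_{i,k}$. The *bit* $y_{i,k}$ has *weight* $a_i2^k$, and $C$ becomes the PB constraint
$$C':\quad \sum_{i,k}a_i2^ky_{i,k}\le a_0.$$
An *encoding* of $C$ is a CNF formula whose models, restricted to the bits, are precisely the solutions of $C'$.

The *slack* $\sigma(A)$ of a partial assignment $A$ is $a_0$ minus the total weight of its true bits. A partial assignment to the bits is *feasible* if it extends to a solution, which happens if and only if $\sigma(A)\ge0$. In that case the only further literals implied on the bits are the negations of the unassigned bits of weight greater than $\sigma(A)$. We call these bits *excluded*.

An encoding is:

- **bit-consistent** if unit propagation finds a conflict from every infeasible $A$;
- **nearly exact** if it is bit-consistent and, from every feasible $A$, falsifies all unassigned bits of weight greater than $2\sigma(A)$;
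- **exact on $x_i$** if, from every feasible $A$, it falsifies all excluded bits of $x_i$.

Each integer has at most one bit with weight in $(\sigma,2\sigma]$, so a nearly exact encoding misses at most one excluded bit per integer. In the usual terminology, an encoding is *consistent* for $C'$ when it is bit-consistent. It is *domain consistent* for $C'$ when it is also exact on every variable.

**Example 1.** Take $3x_1+5x_2\le28$ with $\ell=3$. The bits of $x_1$ weigh $3,6,12$, and those of $x_2$ weigh $5,10,20$. Setting the bits of weights $3$ and $20$ leaves slack $5$, which excludes the bits of weights $6$, $10$ and $12$. A nearly exact encoding must falsify the last of these and may miss the other two.

One observation will be used twice. If $A$ is feasible, setting every unassigned bit to false gives a solution. Hence unit propagation from $A$, on any encoding, makes no new bit true and leaves the slack unchanged. To show that it falsifies an unassigned bit, it is enough to show that it assigns that bit.

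## 3. Encoding Pseudo-Boolean Constraints with Sorting Networks

An odd-even sorting network with $m$ inputs and outputs $o_1,\dots,o_m$ can be encoded with $O(m\log^2(m+1))$ clauses of width at most three. The encoding has these properties (Eén & Sörensson, 2006; Asín et al., 2011):

- **(S1)** Every assignment to the inputs extends to a model in which $o_k$ is true if and only if at least $k$ inputs are true.
- **(S2)** In a fixpoint with $k$ true inputs, $o_1,\dots,o_k$ are true.
- **(S3)** In a fixpoint where $k$ given inputs are true and $o_{k+1}$ is false, all other inputs are false.

We make each input a fresh variable equivalent to the intended literal, so a literal may be supplied more than once.

Consider a PB constraint $\sum_ec_eu_e\le T$ with literals $u_e$ and nonnegative integers $c_e,T$. Given $\gamma\ge0$, choose the *tare* $\tau\in[0,2^\gamma)$ and the integer $\kappa$ so that $T+\tau+1=\kappa2^\gamma$. The *network of height $\gamma$* consists of sorting networks numbered $0,\dots,\gamma$, called columns. Their *direct inputs* are as follows:

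- Column $j<\gamma$ receives each $u_e$ for which binary digit $j$ of $c_e$ is 1. It also receives a true constant if digit $j$ of $\tau$ is 1.
- Column $\gamma$ receives $\lfloor c_e/2^\gamma\rfloor$ copies of each $u_e$.

Each column $j>0$ also receives the even-numbered outputs of column $j-1$ as carries. A unit clause falsifies output $\kappa$ of column $\gamma$, if that output exists.

This is the watchdog of Bailleux, Boufkhad and Roussel (2009), built from sorting networks as in Manthey et al. (2014) and in the SN-Tare encoding of Abío et al. (2020). The carries at most double both the total number of inputs and the maximum per column. A network with $I\ge1$ direct inputs, at most $D\ge2$ per column, therefore has size $O(I\log^2D)$.

The next lemma adapts the downward propagation argument that Abío et al. (2020) use for their SN-Opt encoding.

**Lemma 2.** *Every solution of $\sum_ec_eu_e\le T$ extends to a model of its network of height $\gamma$. Moreover, let $B$ be a fixpoint of the network, and let $\sigma=T-\sum_{u_e\in B}c_e$. Then:*

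1. *$\sigma\ge0$.*
2. *If $0\le j\le\gamma$ and $\sigma<2^j$, then $B$ assigns every $u_e$ with $c_e\ge2^j$.*

The proof is in the Appendix.

**Proposition 3.** *$C$ has a bit-consistent encoding of size $O(n\ell L\log^2(nL))$ that is exact on every variable whose coefficient is a power of two.*

*Proof.* Take the network of height $\ell+L$ for $C'$. It has $O(n\ell L)$ direct inputs, at most $nL+1$ per column. By Lemma 2 it is a bit-consistent encoding. An excluded bit of weight $2^j$ satisfies $\sigma<2^j$, so it is assigned. ∎

## 4. Encoding Linear Integer Constraints through Fast Multiplication

A fast multiplier is only guaranteed to propagate once all its inputs are assigned. We arrange that they are assigned whenever its result is needed.

When the slack is small, the heavy bits that are not yet true must be false. Once propagation has fixed them, an ordinary circuit can compute how much of $a_0$ remains. A small sorting network compares this remainder with the next lighter bits and fixes them in turn. The process continues downwards until it reaches the scale of the slack.

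Two classical ideas are involved. Obtaining negated inputs from a tight count resembles the pseudo-complements of Berkowitz (1982). Multiplying blocks of digits as they become available follows the on-line multiplication of Fischer and Stockmeyer (1974).

### 4.1 Levels and Remainders

The *level* of a bit of weight $w$ is $\lfloor\log w\rfloor$. Let $H$ be the least power of two with $H\ge\ell+L$. All levels lie in $[0,H-1]$, and each integer has at most one bit per level.

For a complete assignment to the bits, let $S_j$ be the total weight of the true bits of level less than $j$. In particular $S_j=0$ for $j\le0$. Let
$$R_j=a_0-(S_H-S_j)$$
be the remainder left by the bits of level at least $j$. Then
$$0\le S_j<2n2^j,\qquad R_j-S_j=a_0-S_H.\tag{1}$$

Writing out every $R_j$ would take about $H^2$ digits. We compute only a few digits of each.

**Lemma 4.** *Let $g=\lceil\log(32(1+\log H))\rceil$. There is a circuit with $O(K\log^3K)$ gates that computes, for each $j\in[0,H-1]$, a multiple $r_j$ of $2^{j-g}$ in $[0,4n2^j]$ such that:*

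1. *only bits of level greater than $j$ feed the digits of $r_j$;*
2. *$r_j\ge S_{j+1}$ on every solution of $C$;*
3. *$r_j\le\max(R_{j+1},0)+2^j/16$ on every complete assignment.*

The proof is in the Appendix.

### 4.2 The FM Encoding

Let $b=\lceil\log n\rceil+5$, so that $S_{j-b}\le2^j/16$ by (1). By Lemma 4, every solution satisfies the *window inequality*
$$S_{j+1}-S_{j-b}\le r_j.\tag{2}$$

Write $r_j=2^{j-g}\sum_{k<\beta}2^kz_{j,k}$, where $\beta=g+\lceil\log n\rceil+3$ and each digit has its own variable $z_{j,k}$. Then (2) is equivalent to
$$S_{j+1}-S_{j-b}+\sum_{k<\beta}2^{j-g+k}\,(\neg z_{j,k})\le2^{j-g}(2^\beta-1).$$
We abbreviate this inequality as $\sum_ew_eu_e\le t$. It has $m\le n(b+1)+\beta=O(n\log K)$ literals, and $\sum_ew_e\le20n2^j$.

Let $\gamma=\lceil\log(8m)\rceil$. For each of the two *scales* $W\in\{2^j,\tfrac32\,2^j\}$, rounding down gives the implied constraint
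$$\sum_e\left\lfloor\frac{2^\gamma w_e}{W}\right\rfloor u_e\le\left\lfloor\frac{2^\gamma t}{W}\right\rfloor.\tag{3}$$

The encoding FM consists of:

- the circuit of Lemma 4;
- the network of height $\gamma$ for (3), for every level $j$ and both scales $W$;
- a circuit that evaluates $C$ exactly using $n$ fast multiplications, with a unit clause asserting its output.

**Lemma 5.** *Let $B$ be a fixpoint of FM and let $\sigma^+=\max(\sigma(B),0)$. If $W$ is a scale of level $j$ and $\sigma^+<3W/4$, then $B$ assigns every bit of level $j$ whose weight is at least $W$.*

*Proof.* We use downward induction on $j$. Every level $j'>j$ satisfies
$$\sigma^+<\tfrac98\,2^j<\tfrac34\,2^{j'}.$$
The induction hypothesis, applied with scale $2^{j'}$, shows that $B$ assigns all bits of level $j'$. By part 1 of Lemma 4, $B$ therefore gives the digits of $r_j$ their correct values.

Evaluate the sums $S$ and $R$ with the unassigned bits set to false. By (1), $R_{j+1}-S_{j+1}=\sigma(B)$. Part 3 of Lemma 4 now gives
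$$
\begin{aligned}
t-\sum_{u_e\in B}w_e&=r_j-S_{j+1}+S_{j-b}\\
&\le\max(R_{j+1},0)-S_{j+1}+2^j/8\\
&\le\sigma^++W/8\;<\;7W/8.
\end{aligned}
$$
Each coefficient loses less than 1 by rounding, so the slack of (3) under $B$ is less than $\frac78\,2^\gamma+m\le2^\gamma$. By Lemma 2, $B$ assigns every literal whose coefficient in (3) is at least $2^\gamma$. These are exactly the literals with $w_e\ge W$. ∎

**Theorem 6.** *For every constraint $C$ as in Section 2.2, FM is a nearly exact encoding with $O(K\log^4K)$ clauses of width at most three. It can be constructed in polynomial time.*

*Proof.* *Solutions extend to models.* Given a solution, evaluate both circuits. Every instance of (2) holds, and hence so does every instance of (3). The networks have disjoint auxiliary variables, so Lemma 2 extends the assignment to all of them.

*Conflicts are detected.* Suppose that $A$ is infeasible and that propagation reaches a fixpoint $B$. Then $\sigma(B)\le\sigma(A)<0$, so $\sigma^+=0$. By Lemma 5, $B$ assigns every bit. The exact circuit then outputs false, which contradicts its unit clause. Thus FM is an encoding of $C$, and it is bit-consistent.

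*Heavy bits are falsified.* Let $A$ be feasible, and take an unassigned bit of weight $w>2\sigma(A)$. Let $W$ be the largest scale of its level with $W\le w$. Then $w<3W/2$, so $\sigma(A)<3W/4$. Propagation leaves the slack unchanged, so Lemma 5 shows that the bit is assigned.

*Size.* Each network has $O(\log K)$ columns, with at most $\max(m+1,20n)=O(n\log K)$ direct inputs per column. Its size is therefore $O(n\log^4K)$. There are $2H=O(\ell+L)$ networks, and the two circuits have $O(K\log^3K)$ gates. Each component can be built in polynomial time. ∎

### 4.3 Arbitrary Signs and Interval Domains

Negating the bits of a variable with domain $[0,d]$ may create a nonzero lower bound. Subtracting that bound would change the bits, so the usual normalization does not preserve propagation on them. Conflict detection can nevertheless be retained at the same cost.

**Corollary 7.** *Let the $a_i$ be nonzero integers with $|a_i|<2^L$, and restrict each $x_i$ to a nonempty interval within $[0,2^\ell-1]$. The conjunction of $C$ and these restrictions has an encoding of size $O(K\log^4K)$ on which unit propagation refutes every partial assignment to the bits that does not extend to a solution.*

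The proof is in the Appendix.

## 5. Lower Bounds

### 5.1 Arbitrary Encodings

Consider formulas of size at most $s$ that have no empty clause and have $v$ designated variables. Up to renaming the other variables, their number is at most
$$(4(v+s)+1)^s.\tag{4}$$
Indeed, each of $s$ positions is either blank or specifies a variable, a sign, and whether the clause ends there.

A standard counting argument now shows that Theorem 6 is close to optimal, even among encodings with no propagation guarantee.

**Proposition 8.** *If $L\le n\ell$, some constraint $C$ requires size $\Omega(K/\log K)$ in every encoding.*

*Proof.* The constraint
$$x_1+\cdots+x_n\le n(2^\ell-1)-1\tag{5}$$
depends on every bit, so it requires size $n\ell$. It remains to prove the bound $\Omega(nL/\log K)$ for $L\ge2$.

Put $h=\min(L-1,\ell\lfloor n/2\rfloor)=\Omega(L)$ and $p=\lceil h/\ell\rceil\le n/2$. Let $a_0=2^h$, let $a_i=2^{\ell(i-1)}$ for $1\le i\le p$, and choose the other coefficients freely in $[1,2^h]$.

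The first $p$ terms can sum to any integer in $[0,2^h-1]$. If one later variable $x_i$ is 1 and the other later variables are 0, the largest feasible such sum is $2^h-a_i$. Hence the solution set determines the coefficients, and there are at least $2^{hn/2}$ different solution sets. The bound follows from (4). ∎

### 5.2 Encodings That Are Exact on One Variable

We show that an exact encoding may have to contain $\ell$ disjoint descriptions of the coefficients, one for each bit position. The argument is a direct sum. Galbiati and Fischer (1981) proved a direct sum theorem for monotone circuits computing functions on disjoint variables. Here the disjointness comes instead from an increasing chain of assignments.

We say that a formula $G$ without empty clauses *computes* $f:\{0,1\}^r\to\{0,1\}$ if there are distinct variables $u_1,\dots,u_r,z$ such that, for all $v\in\{0,1\}^r$,
$$f(v)=1\iff\neg z\in\mathrm{cl}_G(\{u_i: v_i=1\}).$$

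**Lemma 9.** *Let $A_\ell\subseteq A_{\ell-1}\subseteq\cdots\subseteq A_0$ be partial assignments such that $F\wedge A_0$ is satisfiable. There are formulas $G_0,\dots,G_{\ell-1}$ without empty clauses, of total size at most the size of $F$, such that for every $k<\ell$ and every $U\subseteq A_k$,*
$$\mathrm{cl}_F(A_{k+1}\cup U)=\mathrm{cl}_F(A_{k+1})\cup\mathrm{cl}_{G_k}(U).$$

*Proof.* Put $B_k=\mathrm{cl}_F(A_k)$. These sets are nested, and none contains a complementary pair. Let $F_k$ consist of the clauses satisfied by $B_k$ but not by $B_{k+1}$. The sets $F_k$ are pairwise disjoint.

Obtain $G_k$ from $F_k$ by deleting the literals that are false in $B_{k+1}$. Each clause keeps a literal of $B_k$, so none becomes empty. The size bound follows from disjointness.

Every propagation step in $G_k$ is valid in $F$ once $B_{k+1}$ has been derived. This proves the inclusion $\supseteq$.

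For the converse, propagate in $F$ from $B_{k+1}\cup U$. All derived literals lie in $B_k$. Suppose that a clause $c$ derives a new literal $u\notin B_{k+1}$. Its other literals are false in $B_k$, so none of them lies in $B_{k+1}$. Hence $c\in F_k$. By induction on the derivation, each of those other literals either was deleted or has its negation in $\mathrm{cl}_{G_k}(U)$. The shortened clause therefore derives $u$ in $G_k$. ∎

**Theorem 10.** *For all $n\ge2$ and $\ell,L\ge1$, there is a constraint $C$ as in Section 2.2, with $a_n$ a power of two, such that every encoding that is exact on $x_n$ has*
$$\Omega\!\left(\frac{n\ell\min(n,L)}{\log n}\right)$$
*literal occurrences.*

*Proof.* If $n<64$ or $L<2\log n$, the claimed bound is $O(n\ell)$, and constraint (5) suffices. Assume therefore that $n\ge64$ and $L\ge2\log n\ge12$. Put
$$p=\lfloor\min(n,L)/4\rfloor,\qquad r=n-2.$$

*A hard threshold function.* Let $a_i=2^{i-1}$ for $1\le i\le p$, and choose $a_{p+1},\dots,a_r$ in $[2,2^p+1]$. Define
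$$f(v)=1\iff\sum_{i=1}^ra_iv_i>2^p.$$
Set one input $v_i$ with $i>p$ to 1 and the other inputs beyond $p$ to 0. The least binary number on the first $p$ inputs that makes $f$ true is then $2^p+1-a_i$. So different choices of coefficients give different functions. Their number is $2^E$, where
$$E=p(r-p)=\Theta(n\min(n,L)).$$

If all these functions are computed by formulas of size at most $s\le E$, then (4) gives $E\le s\log(4(n+s)+1)=O(s\log n)$. We can therefore fix the coefficients so that every formula computing $f$ has size $\Omega(E/\log n)$.

*The constraint.* Let $P=2^{L-2}+2^{p-1}$. Since
$$\sum_{i=1}^ra_i\le n2^{p+1}\le2^{3L/4+1}\le2^{L-2}<P,$$
there is a positive integer $a_{n-1}$ with $a_1+\cdots+a_{n-1}=P$. Set $a_n=2^{L-1}$ and $a_0=2^\ell P$. These values satisfy the assumptions of Section 2.2, and $2P=a_n+2^p$.

*Every bit position computes $f$.* Let $F$ be an encoding that is exact on $x_n$. For $0\le k\le\ell$, put
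$$A_k=\{y_{i,k'}: i\le n-1,\ k\le k'<\ell\}.$$
These assignments form a chain. All are feasible, because
$$\sigma(A_k)=2^\ell P-(2^\ell-2^k)P=2^kP.$$

Fix $k<\ell$ and $v\in\{0,1\}^r$, and let $U=\{y_{i,k}: i\le r,\ v_i=1\}\subseteq A_k$. The assignment $A_{k+1}\cup U$ is feasible, and its slack is
$$2^k\Big(2P-\sum_{i=1}^ra_iv_i\Big)=2^k\Big(a_n+2^p-\sum_{i=1}^ra_iv_i\Big).$$
The bit $y_{n,k}$ has weight $2^ka_n$, so it is excluded exactly when $f(v)=1$. By exactness and the soundness of unit propagation,
$$\neg y_{n,k}\in\mathrm{cl}_F(A_{k+1}\cup U)\iff f(v)=1.$$

Taking $v=0$ shows that $\neg y_{n,k}\notin\mathrm{cl}_F(A_{k+1})$. Hence the formula $G_k$ of Lemma 9 computes $f$. This holds for all $\ell$ values of $k$, so $F$ has size $\Omega(\ell E/\log n)$. ∎

For $L\le n$, Proposition 3 and Theorem 10 differ by a factor $O(\log^3n)$. In this range, and up to polylogarithmic factors, the worst-case cost of exactness on a variable with a power-of-two coefficient is $n\ell L$. Allowing one missed bit lowers it to $n(\ell+L)$.

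**Corollary 11.** *For every square $N\ge4$, there is a PB constraint on $N$ Boolean variables, with coefficients below $2^{2\sqrt N}$, that has a consistent encoding with $O(N\log^4N)$ literal occurrences, while each of its domain consistent encodings has $\Omega(N^{3/2}/\log N)$ literal occurrences.*

*Proof.* Take $n=\ell=L=\sqrt N$ in Theorem 10 and consider the associated constraint $C'$. A domain consistent encoding of $C'$ is exact on $x_n$, which gives the lower bound. Theorem 6 gives the upper bound. ∎

## 6. Conclusion

We have examined whether encodings of LI constraints over binary integers need the factor $\ell L$ shared by Adder, BDD-Dec and the sorting network encodings. For full $\ell$-bit domains:

- Detecting every conflict on the bits, and deriving all but one implied bit per integer, takes size nearly linear in $n(\ell+L)$.
- Deriving the last bit, even for one variable, takes worst-case size $\Omega(n\ell L/\log n)$ when $L\le n$.

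We have not determined the cost of exactness on all variables at once, nor its cost when $L$ is much larger than $n$. For a constant number of variables, Theorem 10 gives only a linear bound. We also leave open whether the theorem holds for the number of clauses of unbounded width.

## Appendix A. Proofs

### Proof of Lemma 2

Fix a set $U$ of true literals among the $u_e$, and let $\sigma=T-\sum_{u_e\in U}c_e$. Put $N_{-1}=0$. Let $N_j$ be $\lfloor N_{j-1}/2\rfloor$ plus the number of direct inputs of column $j$ that are true constants or copies of literals in $U$. Addition with carries gives
$$2^\gamma N_\gamma+\sum_{j<\gamma}2^j(N_j\bmod2)=\tau+\sum_{u_e\in U}c_e=\kappa2^\gamma-1-\sigma.\tag{6}$$

Given a solution, apply (S1) to each column in turn. Column $j$ then has exactly $N_j$ true outputs. Since $\sigma\ge0$, equation (6) gives $N_\gamma<\kappa$, so the unit clause is satisfied.

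Now let $B$ be a fixpoint, and let $U$ consist of the $u_e$ that lie in $B$. By (S2) and induction on $j$, the $N_j$ inputs counted above are true in $B$, and so are the first $N_j$ outputs of column $j$. Output $\kappa$ of the last column is false or absent. Hence $N_\gamma<\kappa$, and (6) gives $\sigma\ge0$.

Suppose further that $\sigma<2^j$. Then (6) gives $N_\gamma=\kappa-1$ and shows that $N_i$ is odd for $j\le i<\gamma$. We show, for $i=\gamma,\gamma-1,\dots,j$, that output $N_i+1$ of column $i$ is false or absent.

This holds for $i=\gamma$. Whenever it holds for $i$, property (S3) shows that all inputs of column $i$ other than the $N_i$ counted ones are false. If $i>j$, then $N_{i-1}+1$ is even. The output of column $i-1$ with that number, if it exists, is therefore an uncounted input of column $i$, and so it is false.

Thus all inputs of columns $j,\dots,\gamma$ are assigned. Every $u_e$ with $c_e\ge2^j$ enters one of these columns. ∎

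### Proof of Lemma 4

Let $\alpha_i=a_i/2^{\lfloor\log a_i\rfloor}\in[1,2)$. Write $y_i^{(j)}$ for the bit of $x_i$ at level $j$, or 0 if there is none. The weight of this bit is $\alpha_i2^j$.

*Construction.* Bisect $[0,H)$ repeatedly to obtain a binary tree of intervals. For a node $I=[p,q)$ and a number $v$, define $\langle v\rangle_I$ by rounding $v$ up to a multiple of $2^{p-g}$ and then taking the nearest point of $[0,2n2^q]$. By (1),
$$\langle v\rangle_I\le\max(v,0)+2^{p-g},\qquad v\ge S_q\ \Rightarrow\ \langle v\rangle_I\ge S_q.\tag{7}$$

The circuit computes a number $r_I$ at each node, starting from $r_{[0,H)}=\langle a_0\rangle_{[0,H)}$. Let $I=[p,q)$ be an internal node with midpoint $m$. Let $\alpha_i'$ be $\alpha_i$ rounded down to $q-p+g+\lceil\log n\rceil$ binary places, and put
$$X_i=\sum_{m\le j<q}2^jy_i^{(j)},\qquad T_I=\sum_{i=1}^n\alpha_i'X_i.$$
Since $X_i<2^q$ and $\sum_i\alpha_iX_i=S_q-S_m$, we have
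$$S_q-S_m-2^{p-g}\le T_I\le S_q-S_m.\tag{8}$$

The two children receive
$$r_{[m,q)}=\langle r_I\rangle_{[m,q)},\qquad r_{[p,m)}=\langle r_I-T_I\rangle_{[p,m)}.$$
The outputs are $r_j=r_{[j,j+1)}$. Each is a multiple of $2^{j-g}$ in $[0,4n2^j]$.

*Correctness.* We claim that a node $I=[p,q)$ at depth $\delta$ has three properties:

- (a) only bits of level at least $q$ feed $r_I$;
- (b) $r_I\ge S_q$ on every solution;
- (c) $r_I\le\max(R_q,0)+(2\delta+1)2^{p-g}$ on every complete assignment.

Property (a) is immediate from the construction. At the root, (b) and (c) follow from (7), since $R_H=a_0$.

The child $[m,q)$ has the same upper endpoint as its parent. It inherits (b) by (7). Its error grows by at most $2^{m-g}$, and $m\ge p$, so (c) also holds.

For the child $[p,m)$, inequality (8) gives $r_I-T_I\ge S_m$ on every solution, which yields (b). On any complete assignment, $R_m=R_q-(S_q-S_m)$ and $S_q\ge S_m$. Hence
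$$r_I-T_I\le\max(R_m,0)+(2\delta+2)2^{p-g},$$
and (7) yields (c).

The leaves have depth $\log H$, and $(2\log H+1)2^{-g}\le1/16$. At the leaves, (a), (b) and (c) therefore give the three statements of the lemma.

*Size.* At a node of length $w=q-p$, every number involved is a fixed power of two times an integer with $O(w+\log K)$ bits. The node performs $n$ multiplications and $O(n)$ additions, comparisons and selections. It needs $O(n(w+\log K)\log^2K)$ gates.

The tree has fewer than $2H$ nodes, and their lengths sum to $H(1+\log H)$. The total number of gates is $O(nH\log^3K)=O(K\log^3K)$. ∎

### Proof of Corollary 7

Whenever $a_i<0$, replace $x_i$ by $2^\ell-1-x_i$. This negates its bits and reflects its interval, so we may assume that all coefficients are positive.

Consider one variable $x\in[\lambda,\mu]$ with bits $y_k$, and let $\lambda_k$ be the binary digits of $\lambda$. Introduce variables $d_0,\dots,d_\ell$ and $e_0,\dots,e_{\ell-1}$ with the intended meanings
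$$d_k\equiv\big(\lfloor x/2^k\rfloor>\lfloor\lambda/2^k\rfloor\big),\qquad e_k\equiv y_k\wedge d_{k+1}.$$
Add the unit clause $\neg d_\ell$ and, for each $k<\ell$, the clauses:

- $d_{k+1}\to d_k$ and $y_k\wedge d_{k+1}\to e_k$;
- $y_k\to d_k$ and $d_k\wedge\neg y_k\to d_{k+1}$, if $\lambda_k=0$;
- $\neg y_k\to d_{k+1}$ and $d_k\to d_{k+1}$, if $\lambda_k=1$.

For $x\ge\lambda$, the intended values satisfy these clauses and give $x=\lambda+\Delta$, where
$$\Delta=d_0+\sum_{k<\ell:\ \lambda_k=0}2^kd_{k+1}+\sum_{k<\ell}2^ke_k.$$
This identity is clear for $x=\lambda$. Otherwise let $p$ be the highest position where $x$ and $\lambda$ differ. The first two terms of $\Delta$ sum to $2^p-(\lambda\bmod2^p)$, and the last equals $x\bmod2^p$, which proves the identity.

Each $\Delta$ is a sum of three $\ell$-bit integers, with their unused bits fixed to false. Writing $[\lambda^{(i)},\mu^{(i)}]$ for the interval of $x_i$, apply Theorem 6 to each of the constraints
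$$\sum_ia_i\Delta_i\le a_0-\sum_ia_i\lambda^{(i)},\qquad \Delta_i\le\mu^{(i)}-\lambda^{(i)}\quad(1\le i\le n).\tag{9}$$
A trivially true constraint is omitted, and one with a negative right-hand side is replaced by the empty clause. The total size is $O(K\log^4K)$, and every solution extends to a model.

It remains to show that the original bits assigned by any fixpoint $B$ extend to a solution. For each variable $x$, let $p$ be the largest index such that $d_p$ is true in $B$, or $-1$ if there is none. Then $p<\ell$. The clauses ensure that every assigned bit above position $p$ agrees with $\lambda$. If $p\ge0$, they also ensure that $\lambda_p=0$ and that $y_p$ is not false.

Define $x^*=\lambda$ if $p=-1$. Otherwise let $x^*$ agree with $\lambda$ above $p$, have a 1 at position $p$, and have a 1 at position $k<p$ exactly when $y_k$ is true in $B$. Then $x^*\ge\lambda$, and $x^*$ agrees with $B$.

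Every $d_k$ or $e_k$ whose intended value at $x^*$ is true is also true in $B$. By bit-consistency, each constraint in (9) has nonnegative slack under $B$. Hence the intended values at $(x_1^*,\dots,x_n^*)$ satisfy (9), and this tuple is a solution that agrees with $B$. ∎
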